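\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Feedback for Orthogonal Convolutions:\\
A Sharp Kernel-Size Threshold for Exponential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback Gradient Descent (FGD) keeps a flattened convolution kernel orthogonal with an exponentially stable feedback term.
We determine how far this stability can be extended when the convolution itself has to be orthogonal.
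We consider $K_1\times K_2$ kernels with stride one and $n$ input and $n$ output channels, and feedback terms bounded by a constant times the distance to the constraint set.
If $K_1+K_2\le3$, a smooth exponentially stable feedback exists.
If $K_1+K_2=4$, a Lipschitz one exists, but for $n\ge2$ no $C^1$ one does.
If $K_1+K_2\ge5$ and $n\ge2$ ($n\ge9$ for $3\times2$ and $2\times3$ kernels), \textit{none exists}.
For $3\times3$ kernels with $n\ge2$, every feedback with bounded overshoot has worst-case error $\Omega(t^{-2})$ at time $t$, and the obstruction occurs arbitrarily close to the identity convolution.
Under bounded overshoot, $1/t$ is the best power law that is attainable for every kernel size.
\end{abstract}

\section*{Introduction}
Orthogonal layers preserve the norms of signals and gradients, which helps the training of deep neural networks (DNNs).
A cheap way to maintain orthogonality is to let the parameters leave the constraint set and to pull them back by feedback.
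Feedback Integrators \citep{chang2016} do this with asymptotic stability.
With Feedback Gradient Descent (FGD), \citet{bu2022} obtained \textit{exponential} stability on the tangent bundle of the Stiefel manifold: their constraint violation $V$ satisfies $\dot V=-\alpha V$.

In a convolutional layer, FGD constrains the matrix obtained by flattening the kernel.
This is weaker than orthogonality of the convolution, which is what norm preservation requires.
Bu and Chang point out that their framework applies to other submanifolds, and they name the isometric networks of \citet{xiao2018} and \citet{qi2020} as a direction for future work.
We therefore ask whether an exponentially stable feedback exists for orthogonal convolutions.

The question can be separated from the loss.
When the loss is constant and the initial momentum is zero, the FGD system reduces to
\begin{equation}\label{eq:fgd}
\dot\theta=-\tfrac{\alpha}{4}\,\theta\,(I-(\theta^T\theta)^{-1}).
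\end{equation}
This field vanishes on the constraint set, is Lipschitz near it, and attracts exponentially.
An extension of FGD needs, at the least, a counterpart of \eqref{eq:fgd}.

In this paper, we show that for the $3\times3$ layers used in practice there is no counterpart, however it is designed and whatever it costs to evaluate.
Compose a horizontal and a vertical orthogonal convolution, each within $O(\eps)$ of the identity, in the two possible orders.
The two results are $O(\eps^2)$ apart.
For suitable factors, we prove that joining them by orthogonal kernels requires a detour of size $\Omega(\eps)$.
Some trajectory starting between them must make this detour, and the feedback moves it only at speed $O(\eps^2)$.

For stride-one layers with $n$ input and $n$ output channels, our contributions are as follows.
\begin{itemize}
\item We rule out exponential stability for every kernel shape with $K_1+K_2\ge5$, provided $n\ge2$ ($n\ge9$ for $3\times2$ and $2\times3$).
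\item We prove that this threshold is \textit{sharp}. All smaller shapes admit an exponentially stable Lipschitz feedback. For $n\ge2$, it can be taken $C^1$ exactly when $K_1+K_2\le3$.
\item For feedback with bounded overshoot and $n\ge2$, we prove the worst-case lower bounds $t^{-2}$ for $3\times3$ kernels and $t^{-(K-1)/(K-3)}$ for kernels with longer side $K\ge4$. We also show that a rate $o(1/t)$ is always attainable.
\end{itemize}

\section*{Related Work}
On the Stiefel manifold, feedback is also the basis of the landing method \citep{ablin2022} and its successors \citep{javaloy2026}.
These methods use the smoothness of the constraint set.
Orthogonal convolutions, known in signal processing as paraunitary systems, have mostly been treated in two other ways.

\noindent\textbf{Hard Constraints.}
One can parameterize orthogonal convolutions by products of short factors \citep{xiao2018,li2019,su2022}.
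The work closest to our geometric results is that of \citet{li2019}.
They count the connected components of the constraint set in one dimension and bound their number from below for $2\times2$ kernels.
They also observe that reordering horizontal and vertical factors can leave their parameterization.
Disconnectedness does not obstruct local stabilization, however. Our obstruction lies within one component.

\noindent\textbf{Soft Constraints.}
One can instead penalize the residual of the orthogonality equations \citep{wang2020,qi2020}.
\citet{achour2022} analyze this penalty and report that minimizing it fails for some architectures whose layer operator is square.
\citet{weiss2025} combine a polynomial Procrustes method with iterative truncation.
\citet{boissin2026} study a Newton--Schulz iteration with fixed support and obtain convergence to a critical point from the Kurdyka--\L{}ojasiewicz property.
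These works concern particular methods.
We know of no earlier lower bound for all feedback laws, and of no exponentially stable feedback for the singular cases $3\times1$ and $2\times2$.

\noindent\textbf{Singular Sets.}
Our lower bounds quantify a failure of Lipschitz normal embedding, a property studied for matrix varieties by \citet{kerner2018}.
Our upper bounds use the known idea of flowing down a distance function that has no critical points \citep{chazal2009}.
The $C^1$ obstruction is similar in spirit to the fact that the minimizers of a $C^2$ Polyak--\L{}ojasiewicz function form a manifold \citep{rebjock2025}.
Our example for long kernels is modeled on the surface $uw=\rho^m$, a singularity known to occur in affine Grassmannians \citep{malkin2005}.

\section*{Preliminaries}
By symmetry we assume $K_1\ge K_2$.
We identify a kernel with the matrix polynomial
\[
\theta(x,y)=\sum_{i=0}^{K_1-1}\sum_{j=0}^{K_2-1}\theta_{ij}x^iy^j,\qquad \theta_{ij}\in\R^{n\times n},
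\]
whose coefficients are called taps.
We write $\theta^*(x,y)=\theta(1/x,1/y)^T$, use $\norm{\cdot}$ for the Euclidean norm of the coefficients, and denote the matrix units by $E_{ij}$.
The convolution on $\mathbb Z^2$ is orthogonal exactly when $\theta$ lies in the compact algebraic set
\[
\Oc=\{\theta:\theta^*\theta=I\}.
\]
Equivalently, $\theta(x,y)$ is unitary for $|x|=|y|=1$, and then also $\theta\theta^*=I$.
FGD imposes only the constant coefficient of the last equation.
We set
\[
d(\theta)=\operatorname{dist}(\theta,\Oc),\qquad r(\theta)=\norm{\theta^*\theta-I},\qquad V=r^2/4.
\]

A \textit{feedback} is a vector field $F$ on a neighborhood of $\Oc$ that is locally Lipschitz outside $\Oc$ and satisfies $\norm{F}\le\alpha d$ for some $\alpha>0$.
Every Lipschitz field that vanishes on $\Oc$ is a feedback.
Along the flow $\Phi_t$ of a feedback, $d$ changes by a factor of at most $e^{\alpha t}$.
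Hence $\Phi_t$ fixes $\Oc$, is continuous where it is defined, and satisfies
\begin{equation}\label{eq:move}
\norm{\Phi_t\theta-\theta}\le\alpha\int_0^t d(\Phi_s\theta)\,ds\le(e^{\alpha t}-1)\,d(\theta).
\end{equation}
A feedback is \textit{exponentially stable} if there are $\delta,\kappa,\lambda>0$ such that
\begin{equation}\label{eq:stable}
d(\Phi_t\theta)\le\kappa e^{-\lambda t}d(\theta)\qquad\text{whenever } t\ge0 \text{ and } d(\theta)\le\delta.
\end{equation}
It has \textit{bounded overshoot} if \eqref{eq:stable} holds with $\lambda=0$.
In that case its worst-case error is $e(t)=\sup_{d(\theta)\le\delta}d(\Phi_t\theta)$.
Implicit constants may depend on the shape and on $n$.

\section*{Feedback for Orthogonal Convolutions}
The following theorem classifies the kernel shapes.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For the shapes $1\times1$ and $2\times1$, there is a smooth exponentially stable feedback.
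\item[(b)] For the shapes $3\times1$ and $2\times2$, there is a Lipschitz exponentially stable feedback. If $n\ge2$, there is none of class $C^1$.
\item[(c)] For every other shape, there is no exponentially stable feedback, provided $n\ge2$, or $n\ge9$ for the shape $3\times2$.
\end{enumerate}
\end{theorem}

Above the threshold, the best possible rates are polynomial.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:main}(c), every feedback with bounded overshoot has $e(t)=\Omega(t^{-\beta})$ as $t\to\infty$, where
\[
\beta=3\ \text{ for } 3\times2,\qquad \beta=2\ \text{ for } 3\times3,\qquad \beta=\frac{K_1-1}{K_1-3}\ \text{ for } K_1\ge4.
\]
Conversely, for every shape and every $n$, there are $\beta'>1$ and a feedback with bounded overshoot such that $e(t)=O(t^{-\beta'})$.
\end{theorem}

Bu and Chang measure convergence by $V$.
Near the Stiefel manifold $V$ is comparable to $d^2$, but near $\Oc$ it need not be, so this form of stability needs its own statement.

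\begin{theorem}\label{thm:V}
Let $n\ge2$, and let the shape be $3\times3$ or have $K_1\ge4$.
There is no feedback for which $V(\Phi_t\theta)\le\kappa e^{-\lambda t}V(\theta)$ holds, with constants $\kappa,\lambda>0$, for all $t\ge0$ and all $\theta$ in a neighborhood of $\Oc$.
\end{theorem}

We prove the negative statements first.

\subsection*{Bottlenecks}
We say that $\Oc$ has a \textit{bottleneck of order} $\nu>1$ if there are $c,C>0$ with the following property.
For every small $\eps>0$, there are $\theta^+,\theta^-\in\Oc$ and a real $C$-Lipschitz function $\sigma$ on the ball $\Bc=\{\theta:\norm{\theta-\theta^+}\le c\eps\}$ such that
\[
\norm{\theta^+-\theta^-}\le C\eps^\nu,\qquad \sigma(\theta^+)\sigma(\theta^-)<0,\qquad |\sigma|\ge c\eps^\nu\ \text{ on }\Bc\cap\Oc.
\]
The bottleneck is \textit{strong} if the last inequality holds at every $\theta\in\Bc$ with $r(\theta)\le c\eps^{2\nu}$.

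\begin{lemma}\label{lem:neck}
If $\Oc$ has a bottleneck of order $\nu$, every feedback with bounded overshoot has $e(t)=\Omega(t^{-\nu/(\nu-1)})$.
If the bottleneck is strong, the conclusion of Theorem~\ref{thm:V} holds.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the segment from $\theta^+$ to $\theta^-$, so that $d\le C\eps^\nu$ on $\Sigma$.
Suppose that $\Phi_t$ moves each point of $\Sigma$ by at most $c\eps/4$.
For small $\eps$, the image $\Phi_t\Sigma$ is then a path from $\theta^+$ to $\theta^-$ that stays within $c\eps/2$ of $\theta^+$.
It contains a point $\xi$ with $\sigma(\xi)=0$.
A point of $\Oc$ nearest to $\xi$ lies in $\Bc$, so $d(\xi)\ge c\eps^\nu/C$.
If the bottleneck is strong, we also have $r(\xi)>c\eps^{2\nu}$.

Under bounded overshoot, \eqref{eq:move} bounds the displacement on $\Sigma$ by $\alpha\kappa tC\eps^\nu$.
For large $t$, choose $\eps$ so that $\eps^{\nu-1}=c/(4\alpha\kappa Ct)$.
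Then $e(t)\ge c\eps^\nu/C$, which is the first claim.

For the second claim, put $\Delta=\theta^+-\theta^-$.
The point $\theta=s\theta^++(1-s)\theta^-$ satisfies $\theta^*\theta-I=-s(1-s)\Delta^*\Delta$, so $r=O(\eps^{2\nu})$ on $\Sigma$.
If $V$ decays exponentially, there is a time $t$, independent of $\eps$, with $r\le c\eps^{2\nu}$ on $\Phi_t\Sigma$.
By \eqref{eq:move}, the displacement at that time is $O(\eps^\nu)$, which is below $c\eps/4$ for small $\eps$.
This contradicts $r(\xi)>c\eps^{2\nu}$.
\end{proof}

Our first bottleneck accumulates at $xyI$, the identity convolution placed at the central tap.

\begin{lemma}\label{lem:33}
For the shape $3\times3$ and $n\ge2$, there is a strong bottleneck of order $2$.
\end{lemma}
\begin{proof}
Let $b=\sqrt{1-\eps^2}$ and
\[
U(x)=\mat{bx&\eps\\-\eps x^2&bx}\oplus xI_{n-2},\qquad
\theta^+=U(x)U(y)^T,\qquad \theta^-=U(y)^TU(x).
\]
The matrix $U(x)$ is unitary for $|x|=1$, so $\theta^\pm\in\Oc$.
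Since $U(x)=xI+O(\eps)$, the commutator $\theta^+-\theta^-$ is $O(\eps^2)$.

Put $\omega=c+\eps$, which we take small. The implicit constants below do not depend on $c$ or $\eps$.
For $\theta\in\Bc$, define
\[
A=\theta_{00}/\eps^2,\qquad P=\theta_{01}/\eps,\qquad S=\theta_{10}/\eps.
\]
At both $\theta^+$ and $\theta^-$ we have $P=bE_{12}$ and $S=bE_{21}$, while $A=E_{11}$ at $\theta^+$ and $A=E_{22}$ at $\theta^-$.
Hence, on $\Bc$,
\[
P=E_{12}+O(\omega),\qquad S=E_{21}+O(\omega),\qquad \eps A=O(\omega).
\]
Note that $A$ itself may be large.
The matrix $PS=E_{11}+O(\omega)$ has a simple eigenvalue near $1$, with the real rank-one spectral projection
\[
\Pi=\frac1{2\pi i}\oint_{|z-1|=1/2}(zI-PS)^{-1}dz=E_{11}+O(\omega).
\]
Let $\ell=\tr(A\Pi)$ and $\sigma=\eps^2(\ell-\frac12)=\tr(\theta_{00}\Pi)-\eps^2/2$.
On $\Bc$, the projection $\Pi$ is $O(1/\eps)$-Lipschitz and $\theta_{00}=O(\eps)$, so $\sigma$ is $O(1)$-Lipschitz.
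Moreover, $\sigma(\theta^\pm)=\pm\eps^2/2$.

Now let $\theta\in\Bc$ have $r(\theta)\le c\eps^4$.
The polynomial $\psi=x^2y^2\theta^*$ satisfies
\begin{equation}\label{eq:psi}
\psi\theta=x^2y^2I+O(c\eps^4).
\end{equation}
Both factors are $xyI+O(\eps)$, so \eqref{eq:psi} gives $\psi-xyI=-(\theta-xyI)+O(\eps^2)$.
Define $A',P',S'$ from $\psi$ as $A,P,S$ were defined from $\theta$.
Then $P'=-P+O(\eps)$, $S'=-S+O(\eps)$ and $\eps A'=O(\omega)$.
The coefficients of $1$, $y$, $x$ and $xy$ in \eqref{eq:psi} now give, in this order,
\begin{gather*}
A'A=O(\omega),\qquad A'P-PA=O(\omega),\qquad A'S-SA=O(\omega),\\
A'=PS+SP-A+O(\omega).
\end{gather*}
Substitute the last relation into the second and third, and use $PS+SP=E_{11}+E_{22}+O(\omega)$.
We obtain $AP+PA=P+O(\omega)$ and $AS+SA=S+O(\omega)$, so
\[
[A,PS]=(AP+PA)S-P(AS+SA)=O(\omega).
\]
Since $[A,(zI-PS)^{-1}]=(zI-PS)^{-1}[A,PS](zI-PS)^{-1}$, it follows that $[A,\Pi]=O(\omega)$.
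Together with $\Pi A\Pi=\ell\Pi$, this yields
\[
A\Pi=\ell\Pi+O(\omega),\qquad \Pi A'=(1-\ell)\Pi+O(\omega).
\]
Taking the trace of $\Pi A'A\Pi=O(\omega)$, we conclude that $\ell(1-\ell)=O(\omega(1+|\ell|))$.
For small $c$ and $\eps$, this excludes $\ell\in[\frac14,\frac34]$, so $|\sigma|\ge\eps^2/4$.
\end{proof}

\begin{lemma}\label{lem:long}
For $K_1\ge4$ and $n\ge2$, there is a strong bottleneck of order $(K_1-1)/2$.
\end{lemma}
\begin{proof}
Let $m=K_1-1\ge3$ and
\[
f(x)=\frac{x-\eps}{1+\eps^m}\sum_{j=0}^{m-1}(\eps x)^j,\qquad
g(x)=\frac{\eps^{m/2}(1+x^m)}{1+\eps^m},\qquad
\theta^\pm=\mat{f(x)&\pm g(x)\\ \mp g(x)&x^mf(1/x)}\oplus I_{n-2}.
\]
For $|x|=1$ we have $|f|=|1-\eps^mx^m|/(1+\eps^m)$, and hence $|f|^2+|g|^2=1$.
As $x^mg(1/x)=g(x)$, the columns are orthogonal.
Thus $\theta^\pm\in\Oc$, and $\theta^+-\theta^-=O(\eps^{m/2})$.

Both kernels tend to $\theta^0=\diag(x,x^{m-1},I)$.
For $\theta$ in a fixed small ball about $\theta^0$, the trailing $(n-2)\times(n-2)$ block $D(x)$ of $\theta(x,1)$ is close to $I$ on the closed unit disk.
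Write its Schur complement as $\left[\begin{smallmatrix}h_1&h_2\\h_3&h_4\end{smallmatrix}\right]$.
For $n=2$, this means $\theta(x,1)$ itself, with $\det D=1$.
By Rouch\'e's theorem, $h_1$ has exactly one zero $\rho$ in the disk.
This zero is simple and real, and it depends smoothly on $\theta$.
The function $\sigma=h_2(\rho)-h_3(\rho)$ is therefore smooth and independent of $\eps$.
At $\theta^\pm$ we have $\rho=\eps$ and $\sigma=\pm2g(\eps)$.
Since $h_1(\rho)=0$,
\begin{equation}\label{eq:det}
\sigma^2\ge-4h_2(\rho)h_3(\rho)=4\det\theta(\rho,1)/\det D(\rho).
\end{equation}

Let $\theta\in\Bc$ have $r(\theta)\le c\eps^m$, with $c$ small. Then $\rho\ge\eps/2$.
For $0<|x|\le1$ we have $\theta(1/x,1)^T\theta(x,1)=I+O(c\eps^m|x|^{-m})$.
So the $m$ zeros $\zeta_i$ of $\det\theta(x,1)$ in the unit disk satisfy $|\zeta_i|\le\eps/4$.
Write $\det\theta(x,1)=u(x)\prod_i(x-\zeta_i)$.
The real polynomial $u$ is close to $1$ on the unit circle, and hence on the disk.
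The nonreal $\zeta_i$ come in conjugate pairs, so $\det\theta(\rho,1)\ge\frac12(\eps/4)^m$.
Now \eqref{eq:det} gives $\sigma^2\ge(\eps/4)^m$.
\end{proof}

For the one remaining shape, we find a cusp inside $\Oc$.

\begin{lemma}\label{lem:32}
For the shape $3\times2$ and $n\ge9$, there is a bottleneck of order $3/2$.
\end{lemma}
\begin{proof}
\textit{Step 1: a square-zero matrix function.}
For $\theta$ near $\theta^0=\diag(xI_6,yI_3,I_{n-9})$, write $\theta=\theta_0(y)+\theta_1(y)x+\theta_2(y)x^2$.
Let $T_i(y)$ be the leading $6\times6$ block of $\theta_i(y)$.
Then $M_\theta=T_1^{-1}T_2$ is holomorphic on the closed unit disk and smooth in $\theta$.
We claim that $M_\theta^2=0$ if $\theta\in\Oc$.

For $|y|=1$, put
$\mathcal T=\left[\begin{smallmatrix}\theta_0&0\\\theta_1&\theta_0\end{smallmatrix}\right]$ and
$\mathcal H=\left[\begin{smallmatrix}\theta_1&\theta_2\\\theta_2&0\end{smallmatrix}\right]$.
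Orthogonality gives $\mathcal T\mathcal T^*+\mathcal H\mathcal H^*=I$ and $\mathcal T^*\mathcal H=0$, so $\mathcal H\mathcal H^*$ is a projection.
It is close to the corresponding projection for $\theta^0$, so $\mathcal H$ has rank $6$.
In the submatrix $\left[\begin{smallmatrix}T_1&T_2\\T_2&0\end{smallmatrix}\right]$, the block $T_1$ already has rank $6$, which forces $T_2T_1^{-1}T_2=0$.
Thus $M_\theta^2$ vanishes on the circle, and hence on the disk.

\textit{Step 2: prescribing $M_\theta$.}
Let $P\in\R^{6\times6}$, $Q\in\R^{6\times3}$ and $R\in\R^{3\times6}$ be small, put $M=P+yQR$, and assume
\begin{equation}\label{eq:rel}
M^2=0,\qquad RQ=0,\qquad RPQ=0.
\end{equation}
We construct $\theta\in\Oc$ near $\theta^0$ with $M_\theta=M$, as a Lipschitz function of $(P,Q,R)$.
We use the classical transfer function of a lossless system.
Let $B=\left[\begin{smallmatrix}P&Q\\R&0\end{smallmatrix}\right]$ and $Z=\diag(xI_6,yI_3)$.
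Let $L$ be upper triangular with positive diagonal and $LL^T=I-BB^T$.
Applying Gram--Schmidt to the rows of $[I\ \ 0]$ completes $[B\ \ L]$ to an orthogonal matrix $\left[\begin{smallmatrix}B&L\\N&D\end{smallmatrix}\right]$, smoothly in $B$.
Set
\[
\Theta=D+NZ(I-BZ)^{-1}L,\qquad\theta=\Theta\oplus I_{n-9}.
\]
If $\xi=BZ\xi+Lu$, then $\Theta u=NZ\xi+Du$, so $\norm{\xi}^2+\norm{\Theta u}^2=\norm{Z\xi}^2+\norm{u}^2$.
Hence $\Theta$ is unitary for $|x|=|y|=1$.
Block inversion and $M^2=0$ give
\[
Z(I-BZ)^{-1}=\mat{0&0\\0&yI}+\mat{I\\yR}(xI+x^2M)\mat{I&yQ}.
\]
By \eqref{eq:rel}, this has degree at most $1$ in $y$, so $\theta\in\Oc$.
Because $L$ is upper triangular, the formula also gives $M_\theta=L_1^{-1}ML_1$, where $L_1=L_1(P,Q,R)$ is the leading $6\times6$ block of $L$.

To remove the conjugation, apply the construction to $(SPS^{-1},SQ,RS^{-1})$, which also satisfies \eqref{eq:rel}, with $S$ chosen so that $S=L_1(SPS^{-1},SQ,RS^{-1})$.
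At $B=0$, the right side equals $I$ for every $S$.
So the implicit function theorem provides a solution $S$ near $I$ that is smooth in $(P,Q,R)$.

\textit{Step 3: the two kernels.}
Let $\Gamma_s$ be the companion matrix of $(y-s)^2(y+2s)=y^3-3s^2y+2s^3$, and let $A_s=s^2(\Gamma_s-sI)(\Gamma_s+2sI)$.
Then $A_s$ commutes with $\Gamma_s$, and $A_s^2=0$ by the Cayley--Hamilton theorem.
For a fixed small $\tau>0$ and small $s$, the matrices
\[
P=\tau^2\mat{A_s&0\\-\Gamma_s&-A_s},\qquad Q=\tau\mat{0\\I},\qquad R=\tau\mat{I&0},\qquad
M=\tau^2\mat{A_s&0\\yI-\Gamma_s&-A_s}
\]
satisfy \eqref{eq:rel}.
Let $\theta^{(s)}$ be the kernel from Step 2, and let $\theta^\pm=\theta^{(\pm\sqrt\eps)}$.
Both $\Gamma_s-\Gamma_{-s}$ and $A_s-A_{-s}$ are $O(|s|^3)$, so $\theta^+-\theta^-=O(\eps^{3/2})$.

\textit{Step 4: separating them.}
For $\theta$ near $\theta^{(0)}$, split $M_\theta$ into $3\times3$ blocks $M_{ij}$.
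Since $\det M_{21}$ is close to $\tau^6y^3$, it has three zeros $y_1,y_2,y_3$ in the unit disk.
Let $y_0$ be their mean, and define
\[
p_j=\sum_{i=1}^3(y_i-y_0)^j,\qquad J=\frac1{2\pi i}\oint_{|y|=1}M_{11}M_{21}^{-1}\,dy,\qquad\sigma=p_3.
\]
These are smooth real functions of $\theta$, as power sums of zeros are given by contour integrals.
At $\theta^{(s)}$ we have $p_2=6s^2$, $p_3=-6s^3$ and $J=A_s=s^2\Gamma_0^2+O(|s|^3)$, where $\Gamma_0^2\ne0$.
So $\sigma(\theta^+)\sigma(\theta^-)<0$, and for small $c$ we have $p_2\ge\eps$ and $J\ne0$ on $\Bc$.

Let $\theta\in\Bc\cap\Oc$. Step 1 gives $M_{21}M_{11}=-M_{22}M_{21}$ and $M_{11}^2=-M_{12}M_{21}$.
At a simple zero of $\det M_{21}$, the null space of $M_{21}$ is a line.
The first identity shows that $M_{11}$ preserves this line, and the second then shows that $M_{11}$ annihilates it.
There $M_{21}^{-1}$ has a simple pole whose residue has its range in this line, so $M_{11}M_{21}^{-1}$ has no pole.
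Since $J\ne0$, the three zeros cannot all be simple.
Their deviations from the mean are therefore $w,w,-2w$ for some $w$.
This gives $6\sigma^2=216w^6=p_2^3\ge\eps^3$.
\end{proof}

Lemmas~\ref{lem:neck}--\ref{lem:32} prove Theorem~\ref{thm:V} and the lower bounds in Theorem~\ref{thm:rate}.
They also prove Theorem~\ref{thm:main}(c), because an exponentially stable feedback has bounded overshoot and an exponentially decaying $e(t)$.

\begin{remark}
The rate bound in Lemma~\ref{lem:neck} uses only that $\Phi_t$ is continuous and moves $\theta$ by $O(t\,d(\theta))$.
Under bounded overshoot, it therefore also covers $t$ iterations of continuous updates that each move $\theta$ by at most $\alpha d(\theta)$.
It likewise covers momentum systems $\ddot\theta+\gamma\dot\theta=F(\theta)$ started at rest, where $\gamma>0$ and $F$ is a Lipschitz feedback.
The same argument shows that, in case (c), there is no Lipschitz retraction from a neighborhood of $\Oc$ onto $\Oc$.
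\end{remark}

\subsection*{Exponential Stability for Small Kernels}
The sets $\Oc$ for the shapes $3\times1$ and $2\times2$ are singular in general, but we show that they look like cones at every small scale.

A cone is a set invariant under multiplication by nonnegative scalars.
We call a closed subset $X$ of a Euclidean space \textit{conical at} $z\in X$ if, whenever $z_j\to z$ in $X$ and $s_j\to0^+$, a subsequence of $(X-z_j)/s_j$ converges to a translate of a closed cone.
Convergence of sets is in the Painlev\'e--Kuratowski sense.
We call $X$ conical if this holds at each of its points.
Closed submanifolds are conical, and so are products of conical sets.

Two pointed sets are \textit{equivalent} if there are smooth maps, defined on ambient neighborhoods of the base points, that restrict to mutually inverse maps of the sets near these points.
Equivalence preserves conicality.
Indeed, if $f$ is such a map and $(X-z_j)/s_j\to\Lambda$, then the image set, centered at $f(z_j)$ and rescaled, converges to $Df(z)\Lambda$.
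One inclusion follows from the smoothness of $f$.
For the other, the inverse map is Lipschitz, so bounded rescaled sequences have bounded rescaled preimages.

\begin{lemma}\label{lem:cone}
Every compact conical set $X$ has a Lipschitz exponentially stable feedback.
\end{lemma}
\begin{proof}
Let $d$ be the distance to $X$. We claim that there is $\mu\in(0,\frac12]$ with the following property.
For each $\theta$ with $0<d(\theta)\le\mu$, there is a unit vector $v$ such that
\begin{equation}\label{eq:dir}
\inp{v,\theta'-z}\ge\mu\,d(\theta)
\end{equation}
whenever $\norm{\theta'-\theta}\le\mu d(\theta)$ and $z$ is a point of $X$ nearest to $\theta'$.

Otherwise, let $\theta_j$ violate the claim for $\mu=1/j$.
Along a subsequence, $(X-\theta_j)/d(\theta_j)$ converges to a translated cone $\Lambda$ with a vertex $o$.
The distance from $0$ to $\Lambda$ is $1$, so $o\ne0$.
Take pairs $(\theta',z)$ that violate \eqref{eq:dir} for $v=-o/\norm{o}$, rescale them, and pass to a limit.
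We obtain $z\in\Lambda$ with $\norm{z}=1$ and $\inp{o,z}\le0$.
But $\norm{o+s(z-o)}^2$ is minimized over $s\ge0$ at $s=1$.
So $\inp{z,z-o}=0$ and $\inp{o,z}=1$, a contradiction.

Now take a Whitney partition of unity $\chi_i$ on $\{0<d<\mu\}$.
That is, $\chi_i$ is supported in the ball of radius $\mu d(\theta_i)$ about a point $\theta_i$ of this set, these balls have bounded overlap, and $\norm{\nabla\chi_i}=O(1/d(\theta_i))$.
Let $v_i$ be the vector that the claim provides at $\theta_i$, and define
\[
F=-\sum_i\chi_i\,d(\theta_i)\,v_i,\qquad F|_X=0.
\]
On the support of $\chi_i$ we have $\frac23d\le d(\theta_i)\le2d$.
Thus $\norm{F}\le2d$ and $DF$ is bounded outside $X$, so $F$ is Lipschitz near $X$.
Along the flow, the upper right derivative of $d$ at $\theta$ is at most $\inp{F,\theta-z}/d$, for any nearest point $z$.
By \eqref{eq:dir}, this is at most $-\frac49\mu d$.
\end{proof}

\begin{lemma}\label{lem:sq}
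The set $X_m=\{B\in\R^{m\times m}:B^2=0\}$ is conical.
For any splitting $\R^m=E\oplus E'$, so is its subset of matrices with $BE\subset E'$ and $BE'\subset E$.
\end{lemma}
\begin{proof}
We use induction on $m$, the cases $m\le1$ being trivial.
Let $B_0\in X_m$ be nonzero, and choose a basis with $B_0e_2=e_1$.
For $B\in X_m$ near $B_0$, the matrix $g=[Be_2,e_2,\dots,e_m]$ is invertible, and
\[
g^{-1}Bg=\mat{0&1&u\\0&0&w\\0&0&B'}.
\]
A matrix of this form has square zero exactly when $B'^2=0$ and $w=-uB'$.
So $B\mapsto(Be_2,u,B')$ is an equivalence with the product of a linear space and $X_{m-2}$, and $X_m$ is conical at $B_0$.
With a splitting, choose each basis vector in $E$ or $E'$.
Then $g$ preserves the splitting, $Be_2$ and $u$ range over linear subspaces, and $B'$ exchanges the summands of the induced splitting. The same argument applies.

It remains to treat $B_j\to0$. Both sets are cones; let $X$ be either of them.
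If $B_j/s_j$ has a convergent subsequence, then $(X-B_j)/s_j=X-B_j/s_j$ converges along it to a translate of $X$.
Otherwise $s_j/\norm{B_j}\to0$, and
\[
\frac{X-B_j}{s_j}=\frac{X-B_j/\norm{B_j}}{s_j/\norm{B_j}}.
\]
A subsequence of $B_j/\norm{B_j}$ converges to a nonzero point of $X$, and we have shown that $X$ is conical there.
\end{proof}

We also recall the form of orthogonal kernels $G=G_1m_1+G_2m_2$ with two taps, where $m_1\ne m_2$ are monomials.
Orthogonality gives $G_1^TG_2=0$ and $G_1G_2^T=0$.
So $U=G_1+G_2$ is orthogonal, $\Pi=G_1^TG_1$ is an orthogonal projection, and
\begin{equation}\label{eq:two}
G=U(m_1\Pi+m_2(I-\Pi)).
\end{equation}
These kernels form finitely many orbits of $O(n)\times O(n)$, acting on the two sides. Each orbit is a compact submanifold.

\begin{lemma}\label{lem:small}
For the shapes $3\times1$ and $2\times2$ and every $n$, the set $\Oc$ is conical.
\end{lemma}
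\begin{proof}
Write $\theta=\theta_e+\theta_o$ according to the parity of the total degree.
For these two shapes, each part has at most two taps, and no nonconstant monomial can occur in both $\theta_e^*\theta_e$ and $\theta_o^*\theta_o$.
Let $H$ and $H'$ be the constant coefficients of $\theta_e^*\theta_e$ and $\theta_e\theta_e^*$.
Then $\theta\in\Oc$ if and only if
\[
\theta_e^*\theta_e=H,\qquad\theta_o^*\theta_o=I-H,\qquad\theta_e^*\theta_o+\theta_o^*\theta_e=0.
\]
In this case also $\theta_e\theta_e^*=H'$ and $\theta_o\theta_o^*=I-H'$.
With $\check\theta=\theta_e-\theta_o$, we get $\theta^*\check\theta+\check\theta^*\theta=4H-2I$ and $\check\theta\theta^*+\theta\check\theta^*=4H'-2I$.
Conjugation by $\theta$ takes the first expression to the second, so $\theta H=H'\theta$.

Fix a base point in $\Oc$ and a number $h\in(0,1)$ that is not an eigenvalue of $H$ there.
Near the base point, the spectral subspaces of $H$ and $H'$ for the eigenvalues above $h$ depend smoothly on $\theta$.
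Choose orthonormal bases adapted to them, as smooth functions of the subspaces.
In these bases, each nearby $\theta\in\Oc$ is a direct sum of two orthogonal kernels.
This is an equivalence with the product of two Grassmannians and two sets of orthogonal kernels, with $H$ invertible in the first set and $I-H$ invertible in the second.
We may therefore assume that one of the two parts, say $\theta_a$, has an invertible Gram matrix $H_a=\theta_a^*\theta_a$.

Let $\theta_b$ be the other part, and put $G=\theta_aH_a^{-1/2}$ and $Y=\theta_bH_a^{-1/2}$.
This is an equivalence with the set of pairs of the same supports that satisfy
\begin{equation}\label{eq:GY}
G^*G=I,\qquad G^*Y+Y^*G=0,\qquad Y^*Y\text{ is constant}.
\end{equation}
Its inverse is $\theta=(G+Y)(I+Y^*Y)^{-1/2}$.
Both maps extend smoothly to ambient neighborhoods by taking constant coefficients inside the square roots.
By \eqref{eq:two}, $G$ locally ranges over a single orbit of $O(n)\times O(n)$, and this action preserves \eqref{eq:GY}.
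A local section of the orbit map makes the set of pairs equivalent to the product of the orbit and the set of $Y$ for one fixed $G$.
It remains to identify this last set when $U=I$.
\begin{itemize}
\item Shape $3\times1$, with $G$ even. Then $Y$ has one tap, and \eqref{eq:GY} defines a linear space.
\item Shape $3\times1$, with $G=xI$ and $Y=B+B'x^2$. Then \eqref{eq:GY} says that $B'=-B^T$ and $B^2=0$.
\item Shape $2\times2$, with $G=x\Pi+y(I-\Pi)$ and $Y=B+B'xy$. The middle equation of \eqref{eq:GY} says that $\Pi B=-B'^T(I-\Pi)$ and $(I-\Pi)B=-B'^T\Pi$. Equivalently, $B'=-B^T$ and $\Pi B=B(I-\Pi)$. The last condition is then $B^2=0$.
\item Shape $2\times2$, with $G$ even. The isometry $\theta\mapsto y\,\theta(x,1/y)$ reduces this to the previous case.
\end{itemize}
In each case the set is linear or is conical by Lemma~\ref{lem:sq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
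In case (a), $\Oc$ is a finite disjoint union of compact submanifolds by \eqref{eq:two}.
The nearest-point projection $\pi$ is smooth near $\Oc$, and $F(\theta)=\pi(\theta)-\theta$ gives $d(\Phi_t\theta)=e^{-t}d(\theta)$.
In case (b), existence follows from Lemmas~\ref{lem:cone} and~\ref{lem:small}.

Now let $n\ge2$ in case (b), and let $F$ be a $C^1$ feedback. The curve
\[
s\mapsto\mat{x\cos s&\sin s\\-xy\sin s&y\cos s}\oplus I_{n-2}
\]
and its transpose lie in $\Oc$, where we put $y=x$ for the shape $3\times1$.
They start at the same point $\theta^0$, and their initial velocities add up to $v=(1-xy)(E_{12}+E_{21})$.
Since $F$ vanishes on both curves, $DF(\theta^0)v=0$.
For each fixed $t$, it follows that $\Phi_t(\theta^0+sv)=\theta^0+sv+o(s)$.

In an orthogonal kernel, the taps at $1$ and at $xy$ have orthogonal first columns.
At $\theta^0+sv+o(s)$, the inner product of these columns is $-s^2+o(s^2)$.
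Hence $\liminf_{s\to0^+}d(\theta^0+sv)/s>0$.
The ratio $d(\Phi_t(\theta^0+sv))/d(\theta^0+sv)$ therefore tends to $1$ for every $t$, so \eqref{eq:stable} fails for every $\lambda>0$.
\end{proof}

\subsection*{Polynomial Stability for All Kernels}
We use the nonsmooth \L{}ojasiewicz inequality of \citet{bolte2007} in the following form.
For a Lipschitz semialgebraic function $f\ge0$ and a bounded set, there are $c,\delta>0$ and $\gamma\in(0,1)$ such that, at each point of the set with $0<f<\delta$, every Clarke subgradient has norm at least $cf^\gamma$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Apply the inequality to $f=d$.
For $0<d(\theta)<\delta$, consider the unit vectors $(\theta-z)/d(\theta)$, where $z$ ranges over the points of $\Oc$ nearest to $\theta$.
Their convex hull consists of Clarke subgradients of $d$.
Normalizing its element of least norm gives a unit vector $v$ with $\inp{v,\theta-z}>\frac c2d(\theta)^{1+\gamma}$ for all these $z$.
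By compactness, the same $v$ satisfies this strict inequality on a neighborhood of $\theta$.
A partition of unity then gives a smooth field $v$ on $\{0<d<\delta\}$ that has $\norm{v}\le1$ and satisfies the inequality everywhere.
The field $F(\theta)=-d(\theta)v(\theta)$, extended by zero on $\Oc$, is a feedback.
Along its flow, the upper right derivative of $d$ is at most $-\frac c2d^{1+\gamma}$.
So $d$ never increases, and $e(t)=O(t^{-1/\gamma})$.
\end{proof}

\section*{Conclusion and Discussion}
We have determined the kernel shapes for which the exponential stability of the FGD feedback term extends to square, stride-one orthogonal convolutions of every width. They are the shapes with $K_1+K_2\le4$.
This does not conflict with the theorem of \citet{bu2022}, which concerns the flattened kernel.
It shows that, for their $3\times3$ layers, the flattened constraint cannot be replaced by orthogonality of the convolution without losing exponential stability.

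Our results have two limitations.
The lower bounds concern the worst initial point, and a typical trajectory may converge faster.
The upper bounds establish the existence of a feedback term; they do not give a cheap formula for it or couple it to a loss.
We leave open the exact exponent for each shape, the shape $3\times2$ with $2\le n\le8$, and layers with unequal numbers of input and output channels.

\end{document}
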